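# A Short Proof of the Approximation Guarantee for Discovering Graph Fact Checking Rules

Claude

*Autonomous unpublished manuscript*

Lin, Song, Wu, and Pi showed that top-$k$ *graph fact checking rules* (GFCs) can be discovered with ratio $\frac12-\epsilon$ by a single-pass algorithm that has a small update cost and terminates early. This article gives a shorter, self-contained proof. Their analysis assumes that the rounding constant $\delta$ is much smaller than the support of a rule. We need it to be at most half the support of every rule that meets the support and confidence thresholds. First, we show that under this assumption two elementary inequalities bound the objective from both sides in terms of supports alone. Second, we deduce that the $k$ most frequent such rules form a $\frac12$ approximation, and that a best-first search finds them with no dependence on $\epsilon$. The proof uses no submodularity, marginal gains, or guesses of the optimum. Third, when $\delta$ is at most a third of each such support, the same rules achieve ratio $\frac23>1-\frac1e$.

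CCS Concepts: • **Information systems** → **Data cleaning**;

Additional Key Words and Phrases: Fact checking, graph pattern mining, approximation algorithm

## 1 INTRODUCTION

Knowledge graphs are incomplete, and one often has to decide whether an absent edge represents a true fact. A GFC [9, 10] predicts such an edge when its endpoints match a graph pattern. To choose $k$ rules, Lin et al. [10] maximize *rounded coverage*, the sum of a significance term and a diversity term. Their main result [10, Theorem 4.3] is an algorithm that (1) has ratio $\frac12-\epsilon$, (2) scans the patterns once with update cost $O((b+|\Gamma_b|)^2+\frac{\log k}{\epsilon})$, and (3) terminates early. Here $b$ bounds the pattern size, and $\Gamma_b$ is the $b$-hop neighborhood of the training facts.

Most of their proof serves to control the overlap between rules. The following example suggests that overlap matters little.

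*Example 1.* Take 100 true facts, $\delta=0.01$, and four rules that each cover 25 of the facts. The significance term is almost exactly $2$. The diversity term is $\frac12$ if the rules cover disjoint sets, and $\frac14$ if they all cover the same set. The coverage is thus about $2.5$ in the first case and $2.25$ in the second.

This raises a question: Can the guarantee be obtained while ignoring overlap altogether?

**Contributions.** It can. Call a rule *admissible* if it meets the support and confidence thresholds. We read the assumption "$\delta\ll\min\{p,n\}$" of [10] as requiring $\delta\le p/2$ for every admissible rule, where $p$ is its support. Our results use this assumption and the cost model of [10], both spelled out in Section 2.

*A two-sided bound.* If $k$ admissible rules have root mean square support $q$, their rounded coverage lies between $\sqrt k\,(\frac35+q^2)$ and $\sqrt k\,(1+q)$ (Section 3.1). The first quantity is at least half of the second.

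*A simpler proof.* It therefore suffices to maximize $q$, that is, to take the $k$ most frequent admissible rules. This yields all three parts of the theorem, with $\epsilon$ removed from the ratio and from the update cost (Section 3.2).

*Extensions.* The same bound handles streams in arbitrary order, and gives ratio $\frac23$ when $\delta\le p/3$ (Section 3.3).

**Related work.** Three lines of work are relevant.

*Streaming submodular maximization.* The proof in [10] shows that rounded significance is antimonotone and that rounded coverage is submodular. It then locates the best single rule and invokes the sieve streaming of Badanidiyuru et al. [1]. The shortest earlier route we know applies [1], or its refinement [6], directly. That route still needs submodularity, tracking of the best singleton, a geometric grid of guesses with one solution per guess, and a case analysis for the correct guess. A simple exchange rule avoids guessing but gives ratio $\frac14$ [2]. For general monotone submodular functions, $\frac12$ is optimal with small memory [3]; see [4] for recent developments. Our argument is specific to rounded coverage and does not reprove these general results.

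*Selection by individual scores.* Kleinberg and Raghu [7] and Sekar et al. [13] choose the $k$ items with the best individual scores. The latter analyze this choice by enclosing the objective between two functions of the scores, and we use the same plan. Their theorems assume independent items, whereas rules may overlap arbitrarily. Our contribution is the observation that rounded coverage admits such an enclosure.

*Pattern mining.* Listing patterns by decreasing support is a known technique, used for itemsets by Pietracaprina and Vandin [12]. The second algorithm of [10] also spawns patterns best first, ordered by marginal gain. Our matching procedure is the standard one for graph simulation [5, 11].

## 2 DISCOVERING GFCS

We recall the model of [10].

### 2.1 Patterns and Rules

**Graph patterns.** Fix a labeled directed graph $G$ and a target relation $r(x,y)$. The training facts $\Gamma$ are instances of $r(x,y)$. They are split into true facts $\Gamma^+$, which are edges of $G$, and false facts $\Gamma^-$. Let $\Gamma_b$ be the subgraph induced by the nodes within $b$ hops of an entity of $\Gamma$, and let $|\Gamma_b|$ count its nodes and edges.

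Let $P_0$ consist of two anchored nodes $u_x,u_y$ and no edges. A *pattern* is grown from $P_0$ by between $1$ and $b$ *extensions*. Each extension attaches one labeled edge, other than $r(x,y)$, and possibly one new node. A pattern $P$ defines the GFC $\varphi:P\to r(x,y)$, and we identify the two.

**Matching.** The match relation of $P$ is the largest relation $R$ between pattern nodes and graph nodes such that, for each $(u,v)\in R$,

- $u$ and $v$ have similar labels, and
- every pattern edge between $u$ and a node $u'$ has a *witness*: an edge with the same direction and a similar label between $v$ and some $v'$ with $(u',v')\in R$.

The pattern *covers* a fact $\langle v_x,r,v_y\rangle$ if $(u_x,v_x),(u_y,v_y)\in R$. Write $P(\Gamma^+)$ and $P(\Gamma^-)$ for the covered true and false facts.

**Cost model.** Following the localized search of [10], matches are taken inside $\Gamma_b$. (Matching in all of $G$ would change only the verification time.) A generator $\mathrm{Spawn}(P)$ lists the extensions of $P$ that have not been listed before. As in [10], the *update cost* is the time spent on a pattern once it has been listed, and tests on a pair of labels or entities take unit time.

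### 2.2 Statistical Measures

**Support and confidence.** For a rule $\varphi$ with pattern $P$, put
$$p=\mathrm{supp}(\varphi)=\frac{|P(\Gamma^+)|}{|\Gamma^+|},\qquad n=\frac{|P(\Gamma^-)|}{|\Gamma^-|}.$$
Extending a pattern cannot increase its support. Indeed, the match relation of the extension, restricted to the nodes of $P$, satisfies both conditions for $P$.

The confidence $\mathrm{conf}(\varphi)$ is $|P(\Gamma^+)|$ divided by the number of pairs of entities from $P(\Gamma^+)$ that pass a fixed test, given by the weak partial closed world assumption. We use only that it can be computed by scanning these pairs. Given thresholds $\sigma$ and $\theta$, a rule is *admissible* if $\mathrm{supp}(\varphi)\ge\sigma$ and $\mathrm{conf}(\varphi)\ge\theta$.

**Rounded coverage.** The G-test score and its rounded version are
$$\mathrm{sig}(\varphi,p,n)=2|\Gamma^+|\Big(p\ln\frac pn+(1-p)\ln\frac{1-p}{1-n}\Big),$$
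$$\widehat{\mathrm{sig}}(\varphi)=\tanh\big(\max\{\mathrm{sig}(\varphi,p,\delta),\ \mathrm{sig}(\varphi,\delta,n)\}\big)\in[0,1],$$
where $0\ln0=0$ and $\tanh\infty=1$. For a set $\mathcal S$ of rules, let $\Phi_t(\mathcal S)$ consist of those that cover the fact $t$. Then
$$\widehat{\mathrm{cov}}(\mathcal S)=\Big(\sum_{\varphi\in\mathcal S}\widehat{\mathrm{sig}}(\varphi)\Big)^{1/2}+\frac1{|\Gamma^+|}\sum_{t\in\Gamma^+}\Big(\sum_{\varphi\in\Phi_t(\mathcal S)}\mathrm{supp}(\varphi)\Big)^{1/2}.$$
The second term is a diversity reward in the style of [8].

**The rounding constant.** In [10], $\delta>0$ is a small constant introduced to keep the score finite. The proof of Lemma 4.1 there, on which Theorem 4.3 depends, assumes $\delta\ll\min\{p,n\}$. We use only the following consequence:
$$\delta\le\tfrac12\,\mathrm{supp}(\varphi)\quad\text{for every admissible }\varphi.\tag{A}$$
Any $\delta\le\sigma/2$ satisfies (A). Nothing is required of $n$.

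**Problem statement.** Find a set $\mathcal S^*$ of $k$ admissible rules that maximizes $\widehat{\mathrm{cov}}$. If fewer than $k$ rules are admissible, return them all.

## 3 COMPUTING TOP-$K$ GFCS

### 3.1 Bounding the Selection Criteria

We first show that rounded significance is never small.

**Lemma 3.1 [Significance].** *If $\mathrm{supp}(\varphi)\ge2\delta$, then $\widehat{\mathrm{sig}}(\varphi)\ge(\frac35)^2$.*

*Proof.* Let $\lambda=p/\delta\ge2$, and let $m=p|\Gamma^+|$ be the number of covered true facts. As $p>0$, we have $m\ge1$. The inequality $\ln z\ge1-1/z$ gives $(1-p)\ln\frac{1-p}{1-\delta}\ge\delta-p$. Hence
$$\mathrm{sig}(\varphi,p,\delta)\ \ge\ 2m\Big(\ln\lambda-1+\frac1\lambda\Big).\tag{1}$$
The bracket increases for $\lambda\ge1$, so $\widehat{\mathrm{sig}}(\varphi)\ge\tanh(2\ln2-1)=0.368\ldots>\frac9{25}$. □

For a set $\mathcal S$ of $k$ rules, define $q(\mathcal S)=\big(\frac1k\sum_{\varphi\in\mathcal S}\mathrm{supp}(\varphi)^2\big)^{1/2}$.

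**Lemma 3.2 [Two-Sided Bound].** *If $|\mathcal S|=k$ and $\widehat{\mathrm{sig}}(\varphi)\ge c^2$ for all $\varphi\in\mathcal S$, where $c\ge0$, then*
$$\sqrt k\,\big(c+q(\mathcal S)^2\big)\ \le\ \widehat{\mathrm{cov}}(\mathcal S)\ \le\ \sqrt k\,\big(1+q(\mathcal S)\big).$$

*Proof.* The first term of $\widehat{\mathrm{cov}}(\mathcal S)$ lies between $c\sqrt k$ and $\sqrt k$. The second equals $\sqrt k\;\mathbb E\sqrt Y$, where $t$ is uniform in $\Gamma^+$ and
$$Y=\frac1k\sum_{\varphi\in\Phi_t(\mathcal S)}\mathrm{supp}(\varphi)\in[0,1].$$
Each $\varphi$ covers $t$ with probability $\mathrm{supp}(\varphi)$, so $\mathbb E\,Y=q(\mathcal S)^2$. Finally, $\mathbb E\,Y\le\mathbb E\sqrt Y\le\sqrt{\mathbb E\,Y}$, by $Y\le1$ and Cauchy–Schwarz. □

### 3.2 Rank-Based Rule Discovery

We now prove Theorem 4.3 of [10], in a slightly stronger form.

**Theorem 3.3.** *Under (A), there is an algorithm for top-$k$ GFC discovery with rounded coverage such that*

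1. *its approximation ratio is at least $\frac12$, and hence at least $\frac12-\epsilon$ for every $\epsilon>0$;*
2. *it makes a single pass over the patterns, with update cost $O((b+|\Gamma_b|)^2)$; and*
3. *it terminates early: it stops on selecting its $k$th rule and, if that rule has support $\tau$, it has visited only single-edge patterns and extensions of patterns with support at least $\tau$.*

**Algorithm.** GFC_rank (Figure 1) takes the first $k$ admissible rules in order of decreasing support. It never evaluates $\widehat{\mathrm{cov}}$.

```
Algorithm GFC_rank
Input:  G, Γ, r(x,y), thresholds σ and θ, integers k and b.
Output: k admissible GFCs of largest support.
1. S := ∅;  Q := ∅;  P := P0;
2. repeat
3.     for each P' in Spawn(P) do
4.         verify P';  if supp(P') ≥ σ then insert P' into Q;
5.     if Q = ∅ then return S;
6.     remove from Q a pattern P of largest support;
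7.     if conf(P) ≥ θ then add P → r(x,y) to S;
8. until |S| = k;
9. return S;
```
Fig. 1. Algorithm GFC_rank

*Order and early termination.* At line 5, let $P'$ be any pattern with support at least $\sigma$ that has not been removed so far. On a chain of extensions from $P_0$ to $P'$, take the first pattern after $P_0$ that has not been removed. Its predecessor has been spawned, and its support is at least $\mathrm{supp}(P')$, so it is in $Q$.

Thus the patterns with support at least $\sigma$ are removed in nonincreasing order of support, and none is skipped. The output $\mathcal S$ therefore consists of $k$ admissible rules of largest support, or of all admissible rules if there are fewer. Only $P_0$ and removed patterns are spawned, which proves part 3.

*Optimality.* If $|\mathcal S|<k$, there is nothing to prove. Otherwise $q:=q(\mathcal S)\ge q(\mathcal S^*)$, and Lemmas 3.1 and 3.2 give
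$$\frac{\widehat{\mathrm{cov}}(\mathcal S)}{\widehat{\mathrm{cov}}(\mathcal S^*)}\ \ge\ \frac{\frac35+q^2}{1+q}\ =\ \frac12+\frac{(q-\frac14)^2+\frac3{80}}{1+q}\ >\ \frac12 .$$
This proves part 1.

*Performance analysis.* Each pattern is verified at most once, and enters and leaves $Q$ at most once. To verify it, start from all pairs $(u,v)$ with similar labels, and count the witnesses of each pattern edge at each pair. Whenever a count is zero, delete its pair and decrement the counts to which that pair contributed. Each combination of a pattern edge and a graph edge is handled $O(1)$ times, so the match relation takes $O(b|\Gamma_b|)$ time.

Support and confidence take a further $O(|\Gamma_b|^2)$ time. Store $Q$ as an array of lists indexed by $|P(\Gamma^+)|\le|\Gamma_b|$, so that each operation on it costs $O(|\Gamma_b|)$. This proves part 2 and completes the proof of Theorem 3.3. □

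**Remarks.** (1) As in [10], early termination means a stopping rule that preserves the ratio. No algorithm can skip patterns on every input, since there may be only $k$ of them. Section 3.3 quantifies the saving.

(2) The factor $2$ in (A) is a convenience. For $\lambda\ge1$, the right side of Equation (1) is at least $m(1-\delta/p)^2$. The theorem therefore also holds if every admissible rule has $p\ge\delta$ and $m(1-\delta/p)^2\ge\frac25$.

(3) We make no claim for unrestricted $\delta$. In that setting Lemma 4.1 of [10] fails as well: a rule with $p=n=\delta$ has rounded significance $0$, while an extension that covers fewer true facts has positive rounded significance.

### 3.3 Arbitrary Streams and Better Ratios

The approximation argument does not depend on how the patterns are generated.

**Corollary 3.4.** *Assume (A), and let the patterns arrive in any order.*

1. *One pass achieves ratio $\frac12$, retaining $k$ patterns, with update cost $O((b+|\Gamma_b|)^2+\log k)$.*
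2. *Let $0<\epsilon<\frac12$. If every admissible rule covers at least $\frac32\ln\frac1\epsilon$ true facts, then the first $k$ admissible rules form a $(\frac12-\epsilon)$ approximation, so the pass may stop there.*

*Proof.* For part 1, keep the $k$ admissible rules of largest support in a heap. For part 2, Equation (1) and $2\ln2-1>\frac13$ give
$$\widehat{\mathrm{sig}}(\varphi)\ge\tanh(m/3)\ge1-2e^{-2m/3}\ge1-2\epsilon .$$
By Lemma 3.2, any $k$ admissible rules have coverage at least $(1-2\epsilon)\sqrt k$, and the optimum is at most $2\sqrt k$. □

For instance, the DBpedia setting $\sigma=0.1$, $|\Gamma^+|=15{,}000$ of [10] forces every admissible rule to cover at least 1,500 true facts.

**Corollary 3.5.** *If $\delta\le\frac13\mathrm{supp}(\varphi)$ for every admissible $\varphi$, then GFC_rank has ratio at least $\frac23>1-\frac1e$. It verifies at most $(k+h)D$ patterns, where $h$ patterns fail the test in line 7 and each call to Spawn lists at most $D$ patterns.*

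*Proof.* Equation (1) gives $\widehat{\mathrm{sig}}(\varphi)\ge\tanh(2\ln3-\frac43)=0.698\ldots>(\frac45)^2$. Apply Lemma 3.2 as before, now using
$$\tfrac45+q^2-\tfrac23(1+q)=(q-\tfrac13)^2+\tfrac1{45}>0 .$$
Spawn is called at most $k+h$ times. □

When $h=0$, every spawned pattern has fewer than $k$ edges. The analysis in [10] counts $|V_P|\,\mathcal T$ extensions per pattern, where $V_P$ is its node set and $\mathcal T$ is the number of triple patterns in $G$. With that count, GFC_rank verifies and stores $O(\min\{k,b\}\,k\mathcal T)$ patterns. This matches the number used by the $(1-\frac1e)$ algorithm of [10, Theorem 4.5].

## 4 CONCLUSION

When $\delta$ is at most half of every admissible support, the supports of $k$ admissible rules determine their rounded coverage to within a factor of two. The discovery theorem of [10] then follows from ranking by support. The proof also shows that a ratio of $\frac12$ for this objective does not by itself certify that the chosen rules are diverse. One direction for future work is to find objectives that penalize overlap more strongly and still allow discovery at a similar cost.

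## REFERENCES

[1] Ashwinkumar Badanidiyuru, Baharan Mirzasoleiman, Amin Karbasi, and Andreas Krause. 2014. Streaming submodular maximization: Massive data summarization on the fly. In *Proceedings of KDD*.

[2] Amit Chakrabarti and Sagar Kale. 2015. Submodular maximization meets streaming: Matchings, matroids, and more. *Mathematical Programming* 154, 225–247.

[3] Moran Feldman, Ashkan Norouzi-Fard, Ola Svensson, and Rico Zenklusen. 2023. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM* 70, 4.

[4] MohammadTaghi Hajiaghayi, Danny Mittal, and Morteza Monemizadeh. 2026. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.

[5] Monika R. Henzinger, Thomas A. Henzinger, and Peter W. Kopke. 1995. Computing simulations on finite and infinite graphs. In *Proceedings of FOCS*.

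[6] Ehsan Kazemi, Marko Mitrovic, Morteza Zadimoghaddam, Silvio Lattanzi, and Amin Karbasi. 2019. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. In *Proceedings of ICML*.

[7] Jon Kleinberg and Maithra Raghu. 2015. Team performance with test scores. In *Proceedings of EC*.

[8] Hui Lin and Jeff Bilmes. 2011. A class of submodular functions for document summarization. In *Proceedings of ACL/HLT*.

[9] Peng Lin, Qi Song, Jialiang Shen, and Yinghui Wu. 2018. Discovering graph patterns for fact checking in knowledge graphs. In *Proceedings of DASFAA*.

[10] Peng Lin, Qi Song, Yinghui Wu, and Jiaxing Pi. 2019. Discovering patterns for fact checking in knowledge graphs. *Journal of Data and Information Quality* 11, 3, Article 13.

[11] Shuai Ma, Yang Cao, Wenfei Fan, Jinpeng Huai, and Tianyu Wo. 2011. Capturing topology in graph pattern matching. *Proceedings of the VLDB Endowment* 5, 4, 310–321.

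[12] Andrea Pietracaprina and Fabio Vandin. 2007. Efficient incremental mining of top-K frequent closed itemsets. In *Proceedings of Discovery Science*.

[13] Shreyas Sekar, Milan Vojnovic, and Se-Young Yun. 2016. A test score based approach to stochastic submodular optimization. arXiv:1605.07172.
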